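# A short proof of linear termination for LCPs with an extended n-step vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu proved that Lemke's algorithm, when its covering vector is an extended $n$-step vector for $M$, solves a linear complementarity problem with matrix $M$ in at most $\operatorname{rank}(M)$ iterations after initialization. We prove this by substituting one vector into the current tableau. The argument needs no determinant and no formula for the tableau. The same substitution gives the bound of $\operatorname{rank}(M)$ pivots for parametric principal pivoting along an extended $n$-step vector, without Chu's additional hypothesis on principal pivot transforms.

## 1. Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem $\mathrm{LCP}(q,M)$ asks for vectors $w,z$ with
$$w=q+Mz,\qquad w\ge0,\qquad z\ge0,\qquad z^Tw=0.$$
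Deciding whether they exist is NP-complete [3]. Pang and Chandrasekaran [7] showed, however, that Lemke's algorithm [6] needs at most $n+1$ pivots if all principal submatrices of $M$ are nonsingular and a suitable covering vector is available. Chu [2] admitted singular principal submatrices by introducing *extended $n$-step vectors*, and bounded the number of iterations by $\operatorname{rank}(M)$. Both papers also treat parametric principal pivoting [4], under further assumptions on $M$. Adler, Cottle and Pang [1] later studied a class of problems on which the two algorithms produce solutions with supports of limited and increasing size.

We give a simpler proof of Chu's main result [2, Theorem 12]. As in [7] and [2], the aim is to show that no component of $z$ ever leaves the basis. The proof in [2] treats the first iteration separately, expresses the driving column through the inverse of a bordered matrix, shows that a second matrix is nonsingular, and compares the two by Cramer's rule. We observe instead that the hypothesis already supplies the direction in which the algorithm moves: it says that the artificial variable can be traded for a nonnegative combination of the $z$-variables currently in use. All the required signs follow by substituting this direction into the tableau. The rank bound follows because the covering vector lies in the column space of $M$.

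Section 2 fixes notation and recalls the nondegenerate case. Section 3 constructs the vectors to be substituted. Sections 4 and 5 apply them to the two algorithms. No cited theorem is used in the proofs.

## 2. Background

### 2.1. Notation and tableaux

Index sets are subsets of $\{1,\dots,n\}$, and $\bar\gamma$ is the complement of $\gamma$. Subscripts select subvectors and submatrices. The empty matrix counts as nonsingular. The cone generated by the columns of $A$ is written $\operatorname{pos}A$.

Both algorithms work with the system
$$w=q+z_0p+Mz, \tag{1}$$
where $p>0$ is a given vector and $z_0$ is an additional scalar variable. A *basis* is a set of $n$ variables whose columns in $(I,-p,-M)$ are linearly independent. Solving (1) for the basic variables $y$ in terms of the nonbasic variables $u$ gives the *tableau*
$$y=b+Du.$$
Its *basic solution* is $u=0$, $y=b$, and it is *feasible* if $b\ge0$. A tableau has the same solutions as (1). Taking differences of solutions, we see that
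$$w=z_0p+Mz\quad\Longrightarrow\quad y=Du. \tag{2}$$

Reading the signs of a tableau from homogeneous solutions is a standard device in oriented matroid theory. See [5] for an oriented matroid treatment of another class of LCPs.

### 2.2. The nondegenerate case

A matrix is *nondegenerate* if all its principal submatrices are nonsingular. The following result is stated for comparison; it is contained in Theorems 5 and 9.

**Theorem 1 ([7]).** *Let $M$ be nondegenerate, and let $p>0$ satisfy $(M_{\gamma\gamma})^{-1}p_\gamma\ge0$ for all $\gamma$. For every $q$, Lemke's algorithm with covering vector $p$ solves $\mathrm{LCP}(q,M)$ within $n+1$ pivots. If all principal minors of $M$ are positive, parametric principal pivoting along $p$ solves it within $n$ pivots.*

## 3. The extended property and its directions

**Definition 2 ([2]).** A vector $p>0$ is an *extended $n$-step (ENS) vector* for $M$ if, for every index set $\gamma$,

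1. $(M_{\gamma\gamma})^{-1}p_\gamma\ge0$ when $M_{\gamma\gamma}$ is nonsingular;
2. $\operatorname{rank}(M_{\gamma\gamma}\mid p_\gamma)<|\gamma|$ when $M_{\gamma\gamma}$ is singular.

Chu also gives the following equivalent definition, although her termination proofs do not use it. We prove the equivalence, keeping her idea of discarding dependent equations but replacing her induction with a maximal choice.

**Theorem 3 ([2]).** *A vector $p>0$ is an ENS vector for $M$ if and only if $p_\gamma\in\operatorname{pos}M_{\gamma\gamma}$ for every $\gamma$.*

*Proof.* If $p_\gamma\in\operatorname{pos}M_{\gamma\gamma}$, then condition 1 is immediate, and condition 2 holds because appending $p_\gamma$ does not raise the rank.

Conversely, choose $\beta\subseteq\gamma$ maximal with $M_{\beta\beta}$ nonsingular. Put $x_\beta=(M_{\beta\beta})^{-1}p_\beta\ge0$ and $x_{\bar\beta}=0$. For $j\in\gamma\setminus\beta$ and $\delta=\beta\cup\{j\}$, the rows of $(M_{\delta\delta}\mid p_\delta)$ are dependent by condition 2, while those indexed by $\beta$ are independent. So equation $j$ of $M_{\delta\delta}x_\delta=p_\delta$ is a combination of the others, which $x$ satisfies. Hence $M_{\gamma\gamma}x_\gamma=p_\gamma$. ∎

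Thus an ENS vector provides, for each $\gamma$, a vector $x\ge0$ with $x_{\bar\gamma}=0$ and $(Mx)_\gamma=p_\gamma$. We call
$$(w,\ z_0,\ z)=(Mx-p,\ -1,\ x)$$
a *$\gamma$-direction*. It satisfies $w=z_0p+Mz$, so (2) applies to it in every tableau. Its components $w_\gamma$ and $z_{\bar\gamma}$ are zero.

## 4. The rank bound for Lemke's method

In the notation of Section 2.1, the method reads as follows. The variables $w_i$ and $z_i$ are called *complements* of each other.

**Algorithm 4 ([6]).**

- **Step 0.** If $q\ge0$, stop with $z=0$. Otherwise choose $t$ maximizing $-q_t/p_t$. Starting from the basis $w$, replace $w_t$ by $z_0$; the resulting tableau is feasible. Make $z_t$ the *driving variable*.
- **Step 1.** Let $d$ be the column of $D$ belonging to the driving variable. If $d\ge0$, stop without a solution (ray termination). Otherwise choose a *blocking variable* $y_i$ minimizing $b_i/(-d_i)$ among the rows with $d_i<0$.
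- **Step 2.** Replace the blocking variable in the basis by the driving variable. If $z_0$ has left, stop and return the basic solution. Otherwise make the complement of the blocking variable the driving variable, and go to Step 1.

An *iteration* is one pass through Steps 1 and 2. The ratio test keeps the tableau feasible. Ties may be broken in any way, and steps of length zero are allowed.

**Theorem 5 ([2, Theorem 12]).** *Let $p$ be an ENS vector for $M$. For every $q$, Algorithm 4 with covering vector $p$ returns a solution of $\mathrm{LCP}(q,M)$ after at most $\operatorname{rank}(M)$ iterations.*

*Proof.* We show by induction that iteration $k$, if reached, starts with a driving variable $z_t$ and a basis
$$(z_0,\ z_{\gamma\setminus\{t\}},\ w_{\bar\gamma}),\qquad t\in\gamma,\quad|\gamma|=k. \tag{3}$$
Step 0 gives this for $k=1$.

A $\gamma$-direction vanishes on every nonbasic variable other than $z_t$. Substituting it into (2), the rows of $z_0$ and $z_i$ read
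$$-1=d_0x_t,\qquad x_i=d_ix_t\quad(i\in\gamma\setminus\{t\}).$$
Since $x\ge0$, we get $x_t>0$, $d_0<0$ and $d_i\ge0$. So a blocking variable exists, and it is either $z_0$ or some $w_j$ with $j\notin\gamma$. In the first case the new feasible basis is $(z_\gamma,w_{\bar\gamma})$, whose basic solution solves the LCP. In the second, (3) holds again with $\gamma\cup\{j\}$ and driving variable $z_j$.

Finally, the columns of $z_0$ and $z_{\gamma\setminus\{t\}}$ in (3) are $k$ independent vectors. They all lie in the column space of $M$, because $p\in\operatorname{pos}M$. Hence $k\le\operatorname{rank}(M)$. ∎

A pivot costs $O(n^2)$ arithmetic operations. Once an ENS vector is given, the problem is therefore solved in $O(n^2\operatorname{rank}(M))$ operations.

**Remark 6.** For Theorem 5 alone, even Theorem 3 can be bypassed, using an observation from [2]. The rows $\gamma$ of the basis matrix of (3) are independent, so $(M_{\gamma\gamma}\mid p_\gamma)$ has rank $k$. By condition 2 of Definition 2, $M_{\gamma\gamma}$ is nonsingular. This gives $k\le\operatorname{rank}(M)$, and condition 1 gives the $\gamma$-direction.

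**Corollary 7 ([2]).** *If $M$ has an ENS vector, then every LCP whose matrix is a principal submatrix of $M$ has a solution.*

*Proof.* The vector $p_\gamma$ is an ENS vector for $M_{\gamma\gamma}$, so Theorem 5 applies. ∎

## 5. The rank bound for parametric principal pivoting

We now regard $z_0$ as a real parameter $\lambda$ and seek a solution of $\mathrm{LCP}(q+\lambda p,M)$ for every $\lambda$. The method uses bases $(z_\alpha,w_{\bar\alpha})$, whose tableaux we write as
$$y=\tilde q+\lambda\tilde p+\tilde Mu.$$
Here $(y_i,u_i)=(z_i,w_i)$ for $i\in\alpha$, and $(y_i,u_i)=(w_i,z_i)$ otherwise.

**Algorithm 8 ([4], single pivots).**

- **Step 0.** Set $\alpha=\emptyset$ and $\lambda_{\rm old}=+\infty$.
- **Step 1.** If $\tilde p\le0$, record $u=0$, $y=\tilde q+\lambda\tilde p$ for all $\lambda\le\lambda_{\rm old}$, and stop. Otherwise let $r$ be any index attaining
$$\lambda_{\rm new}=\max\{-\tilde q_i/\tilde p_i:\ \tilde p_i>0\},$$
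and record $u=0$, $y=\tilde q+\lambda\tilde p$ for all real $\lambda$ with $\lambda_{\rm new}\le\lambda\le\lambda_{\rm old}$.
- **Step 2.** Provided that $\tilde m_{rr}>0$, exchange $y_r$ and $u_r$, update $\alpha$, set $\lambda_{\rm old}=\lambda_{\rm new}$, and go to Step 1.

If $\tilde m_{rr}\le0$, the general method attempts a block pivot or halts. We shall see that this case does not arise for an ENS vector.

The recorded points are complementary by construction. They are also nonnegative. Initially $y\ge0$ for all large $\lambda$, since $p>0$, and Step 1 preserves this throughout the recorded interval. At $\lambda_{\rm new}$ we have $y_r=u_r=0$, so the next tableau starts from the same nonnegative point.

**Theorem 9.** *Let $p$ be an ENS vector for $M$, and let $q$ be arbitrary. Every pivot element selected by Algorithm 8 is positive. The algorithm stops after at most $\operatorname{rank}(M)$ pivots, having solved $\mathrm{LCP}(q+\lambda p,M)$ for all $\lambda\in\mathbb R$.*

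*Proof.* An $\alpha$-direction has $u=0$ and $\lambda=-1$, so (2) gives $\tilde p_\alpha=-x_\alpha\le0$. Hence the selected index $r$ is not in $\alpha$.

Now take an $(\alpha\cup\{r\})$-direction, with $z$-part $x'$. It has $y_r=w_r=0$, $u_r=x'_r$, and $u_i=0$ for $i\ne r$. Row $r$ of (2) therefore reads
$$0=-\tilde p_r+\tilde m_{rr}x'_r.$$
Since $\tilde p_r>0$ and $x'_r\ge0$, we get $\tilde m_{rr}>0$.

Each pivot can thus be performed, and it adds an index to $\alpha$. The columns of $M$ indexed by $\alpha$ are independent because $z_\alpha$ is basic, so $|\alpha|\le\operatorname{rank}(M)$. The algorithm must therefore stop in Step 1 within $\operatorname{rank}(M)$ pivots, and the recorded intervals then cover $\mathbb R$. ∎

In [2, Theorem 17] this conclusion is obtained under the further assumption that every principal pivot transform of $M$, that is, every possible matrix $\tilde M$, has a nonnegative diagonal. That assumption does not follow from the ENS property. For
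$$M=\begin{pmatrix}1&2\\2&1\end{pmatrix},\qquad p=\begin{pmatrix}1\\1\end{pmatrix}=M\begin{pmatrix}1/3\\1/3\end{pmatrix},$$
the vector $p$ is an ENS vector, but the transform $M^{-1}$ has diagonal entries $-1/3$. Theorem 9 is thus stronger than its counterpart in [2]. We have not compared it with the full text of [1], and claim no priority for its statement.

Both termination theorems take the ENS vector as given. They do not address how to find one.
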